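\documentclass[a4paper,12pt]{article}

\usepackage{amsthm,amsmath,amssymb,bbm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbbm{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Wb}{\overline{W}}

\begin{document}

\title{Coherence and elicitability with value at risk at random levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Expectiles are the only elicitable law-invariant coherent risk measures, but expected shortfall becomes elicitable when it is reported together with value at risk (VaR). We determine how far this remedy reaches. After a risk forecast has been submitted, the evaluator draws at most $k$ levels at random and asks for VaR at these levels. For bounded positions and every $k\ge1$, the law-invariant coherent risk measures that can be elicited in this way are exactly the rank-dependent expectiles, and one level always suffices. This class contains all spectral risk measures. Scores are assumed to be non-negative, continuous in the VaR reports and the observation, and locally bounded in expectation. No differentiability or identifiability is needed. The bound on the number of levels matters: without it, and for positions in a fixed bounded interval, the elicitable risk measures are those whose Kusuoka representation puts no mass at level zero.
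\end{abstract}

\section{Introduction}

Let the random variable $Y$ be the profit of a financial position, and let $q$ be its quantile function. Value at risk (VaR) at level $\alpha$ is $-q(\alpha)$, and expected shortfall (ES) is the average of VaR over the levels below $\alpha$. Mixtures of ES are the spectral risk measures of \citet{Acerbi2002}. Unlike VaR, they are coherent in the sense of \citet{Artzner1999}.

To rank competing forecasts of a risk measure by their average scores, one needs a score whose expectation is smallest at the correct forecast. A risk measure with such a score is called elicitable. ES is not elicitable \citep{Gneiting2011}. \citet{Ziegel2016} proved that the only elicitable spectral risk measure is minus the mean, and that the only elicitable law-invariant coherent risk measures are given by expectiles; see also \citet{Weber2006}, \citet{Bellini2015} and \citet{Delbaen2016}. She left open whether forecasts of spectral risk measures can be ranked in any sound way, and asked whether it helps to report VaR as well.

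It does help. Following \citet{AcerbiSzekely2014}, \citet{Fissler2016} showed that a mixture of ES at $k$ levels is jointly elicitable with VaR at these levels. \citet{Fissler2024} obtained related results for tail risk measures. However, within identifiable functionals, such a mixture requires a report of dimension $k+1$ \citep{Frongillo2021}, and these constructions do not cover mixtures over infinitely many levels. Two questions remain. Can VaR reports make every spectral risk measure elicitable? And which coherent risk measures can they make elicitable at all?

We answer both questions for an evaluator who may choose the levels at random, after the risk forecast has been submitted. We call each such request for VaR a \emph{spot check}. One spot check suffices for every spectral risk measure (Corollary \ref{cor:spectral}). More generally, it suffices for minus the solution $x$ of
\begin{equation}\label{eq:rde}
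\int_0^1 g_+(t)\,(q(t)-x)^+\,dt=\int_0^1 g_-(t)\,(x-q(t))^+\,dt,
\end{equation}
where $g_-\ge g_+\ge0$ are decreasing and integrable, and $g_+\neq0$. We call $x$ a \emph{rank-dependent expectile}. Constant weights give expectiles, and equal weights give spectral risk measures. Functionals of this form occur among the generalized shortfall risk measures of \citet{MaoCai2018}.

Our main result, Theorem \ref{thm:main}, is the converse. If a law-invariant coherent risk measure on bounded positions can be elicited with a bounded number of spot checks, then it is minus a rank-dependent expectile. The levels are drawn all at once and may have any joint distribution, which may depend on the risk forecast. The score is arbitrary, apart from the non-negativity, continuity and boundedness conditions of Definition \ref{def:scheme}. Thus any fixed number of spot checks elicits the same coherent risk measures as a single one.

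Using chance to select questions is an old idea in elicitation; see \citet{Matheson1976} and, for protocols with several stages, \citet{Azar2012} and \citet{Chambers2021}. Our scores combine this idea with the scores of \citet{Fissler2016}. Most of the work lies in the converse.

Sections \ref{sec:elicit} and \ref{sec:risk} introduce spot checks and recall what we need about coherent risk measures. The results are stated and proved in Section \ref{sec:main}, and their scope is discussed in Section \ref{sec:disc}.

\section{Elicitability with spot checks}\label{sec:elicit}

Let $I\subseteq\R$ be an open interval, and let $\mathcal P_I$ be the class of distributions with compact support in $I$. We identify a distribution $P$ with its left-continuous quantile function $q$ on $(0,1)$. For $A=\{\alpha_1<\dots<\alpha_l\}$ we write $q(A)=(q(\alpha_1),\dots,q(\alpha_l))$. The words increasing and decreasing are used in the weak sense.

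The forecaster first reports a number $x$. The evaluator then draws $u$ and asks for the quantiles at the levels $A(x,u)$. The forecaster answers with a vector $v$, and finally $y$ is observed.

\begin{defn}\label{def:scheme}
A \emph{scheme} consists of a probability space $(U,\pi)$, finite sets $A(x,u)\subset(0,1)$, and scores $s(x,u,v,y)\in[0,\infty)$ for $x\in\R$, $u\in U$, $v\in\R^{|A(x,u)|}$ and $y\in I$. We require that $A$ and $s$ are measurable, that $s$ is continuous in $(v,y)$, and that
\[
W(x,P)=\int_U\E_P\,s\big(x,u,q(A(x,u)),Y\big)\,\pi(du)
\]
is bounded when $x$ stays in a bounded set and the support of $P$ stays in a compact subset of $I$.
\end{defn}

\begin{defn}\label{def:elicit}
A scheme \emph{elicits} $\nu:\mathcal P_I\to\R$ if the following holds for all $P\in\mathcal P_I$.
\begin{itemize}
\item[(i)] For $x=\nu(P)$ and every $u$, the vector $q(A(x,u))$ minimizes $v\mapsto\E_P\,s(x,u,v,Y)$.
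\item[(ii)] For $x\ne\nu(P)$ and every measurable rule $u\mapsto v(u)$,
\[
\int_U\E_P\,s(x,u,v(u),Y)\,\pi(du)>W(\nu(P),P).
\]
\end{itemize}
If, in addition, $|A(x,u)|\le k$ for all $x$ and $u$, then $\nu$ is \emph{elicitable with $k$ spot checks}.
\end{defn}

So it is optimal to be correct at both stages, and no way of answering makes up for a wrong forecast of $\nu$. Competing forecasters can be ranked by their average scores in the usual way, with a new draw of $u$ in each period. A fixed set $A$ corresponds to joint elicitability of $\nu$ with quantiles, and $A=\emptyset$ to ordinary elicitability.

By continuity in $v$, the infimum of the left-hand side in (ii) over all rules is
\[
V(x,P)=\int_U\inf_v\E_P\,s(x,u,v,Y)\,\pi(du).
\]
A scheme that elicits $\nu$ therefore satisfies
\begin{equation}\label{eq:strict}
V(x,P)\ge W(\nu(P),P)\quad\text{and}\quad W(x,P)>W(\nu(P),P),\qquad x\ne\nu(P).
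\end{equation}

\section{Coherent risk measures}\label{sec:risk}

Let $\rho$ be a law-invariant coherent risk measure on the bounded random variables of an atomless standard probability space. We work with $\nu=-\rho$. This functional is increasing and superadditive, and $\nu(aY+b)=a\nu(Y)+b$ for $a\ge0$ and $b\in\R$. We write $\ip gq=\int_0^1g(t)q(t)\,dt$, and $\|\cdot\|$ for the supremum norm. The \emph{spectral function} of a finite measure $m$ on $[0,1]$ is $g_m(t)=\int_{[t,1]}\alpha^{-1}m(d\alpha)$. It is decreasing and has integral $m((0,1])$.

\begin{thm}[\citealp{Kusuoka2001,Jouini2006}]
There is a weakly closed convex set $\mathcal M$ of probability measures on $[0,1]$ such that
\[
\nu(q)=\inf_{m\in\mathcal M}\big(\ip{g_m}{q}+m(\{0\})\,q(0+)\big).
\]
\end{thm}

As in \citet{Acerbi2002}, we call $\rho$ \emph{spectral} if $\nu=\ip g\cdot$ for a decreasing probability density $g$. The following condition will be important:
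\begin{equation}\label{eq:nomass}
m(\{0\})=0\quad\text{for all }m\in\mathcal M.
\end{equation}
Under \eqref{eq:nomass}, the set $\G=\{g_m\mid m\in\mathcal M\}$ consists of probability densities. It is compact in $L^1$, because weak convergence of the measures gives convergence of the spectral functions almost everywhere, and Scheff\'e's lemma applies. Hence
\[
\nu(q)=\min_{g\in\G}\ip gq,
\]
and $\nu(q_n)\to\nu(q)$ whenever $q_n\to q$ boundedly and almost everywhere. We denote the set of minimizers by $\G(q)$.

\begin{defn}
Let $g_-\ge g_+\ge0$ be decreasing and integrable on $(0,1)$, with $\int_0^1g_+>0$. The \emph{rank-dependent expectile} with weights $g_\pm$ is the zero of
\[
D(x,q)=\ip{g_+}{(q-x)^+}-\ip{g_-}{(x-q)^+},\qquad x\in\R.
\]
\end{defn}

The functions $g^{(p)}=g_-\one_{(0,p]}+g_+\one_{(p,1)}$ are decreasing, and $D(x,q)=\min_{p\in[0,1]}\ip{g^{(p)}}{q-x}$. So $D$ is strictly decreasing in $x$, and its unique zero is
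\begin{equation}\label{eq:kusuoka}
\nu(q)=\min_{p\in[0,1]}\frac{\ip{g^{(p)}}{q}}{\ip{g^{(p)}}{1}}.
\end{equation}
Thus $-\nu$ is a maximum of spectral risk measures, and it is coherent. For $g_-=1$ and $g_+=C$, formula \eqref{eq:kusuoka} is the representation that \citet{Ziegel2016} found for the expectiles of \citet{Newey1987}.

\section{Coherence and spot checks}\label{sec:main}

\subsection{The characterization}

\begin{thm}\label{thm:main}
Let $-\nu$ be a law-invariant coherent risk measure, let $I\subseteq\R$ be a non-empty open interval, and let $k\ge1$. The following are equivalent.
\begin{itemize}
\item[(a)] $\nu$ is elicitable on $\mathcal P_I$ with $k$ spot checks.
\item[(b)] $\nu$ is elicitable on $\mathcal P_I$ with one spot check.
\item[(c)] $\nu$ is a rank-dependent expectile.
\end{itemize}
\end{thm}

Clearly (b) implies (a). Proposition \ref{prop:score} shows that (c) implies (b). The remaining implication is proved in Section \ref{sec:proof}, along the following lines.

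Consider the quantile functions with $\nu(q)=0$ that change sign at a given level $p$. We must show that they lie in one hyperplane. If the answers are scored by ordinary quantile scores, then $W$ is additive across levels. This gives an additive equation for the surface $\{\nu=0\}$, and coherence forces such a surface to be flat.

The difficulty is that (i) constrains the score only when $x$ is correct, so other scores are possible. We show that they occur only where the surface has a flat piece whose normal is a step function. Each jump of this step function, except at $p$, must be a level that is requested with positive probability. This leaves countably many normals. Since the normal varies continuously along suitable paths, it is constant.

\subsection{Rank-dependent expectiles}

Given weights $g_\pm$, let $m_\pm$ be the finite measures on $(0,1]$ with these spectral functions, and let $c_\pm$ be their total masses. Let $\pi$ be a probability measure on $(0,1)$ with respect to which the restrictions of $m_\pm$ to $(0,1)$ have densities $r_\pm$. Put
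\[
\varphi(x,\alpha,v)=\frac1\alpha\int_0^v\Big(r_-(\alpha)(e^x-e^t)^++r_+(\alpha)\,e^{\min(x,t)}\Big)dt.
\]

\begin{prop}\label{prop:score}
Draw one level $\alpha$ from $\pi$, and use the score
\begin{align*}
s(x,\alpha,v,y)={}&\int_y^xe^z\big(c_-(z-y)^+-c_+(y-z)^+\big)dz\\
&+(\one\{v\ge y\}-\alpha)\big(\varphi(x,\alpha,v)-\varphi(x,\alpha,y)\big).
\end{align*}
This scheme elicits the rank-dependent expectile $\nu$ with weights $g_\pm$. The answer $q(\alpha)$ is optimal for every $x$, and $W(x,P)$ is strictly decreasing for $x\le\nu(P)$ and strictly increasing for $x\ge\nu(P)$.
\end{prop}

\begin{proof}
Both terms are non-negative and continuous in $(v,y)$. Let $F$ be the distribution function of $P$. As in the mixture representation of \citet{Ehm2016}, the second term has expectation
\[
\int\partial_t\varphi(x,\alpha,t)\Big((1-\alpha)F(t)\one\{t<v\}+\alpha(1-F(t))\one\{t\ge v\}\Big)dt.
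\]
The choice $v=q(\alpha)$ minimizes the bracket for every $t$, with value $\min(F(t),\alpha)-\alpha F(t)$. Hence $V=W$. Put $G_\pm(p)=\int_0^pg_\pm=\int\min(p/\alpha,1)\,m_\pm(d\alpha)$ and $H_\pm(t)=G_\pm(F(t))-c_\pm F(t)$. The functions $H_\pm$ are bounded and vanish outside the convex hull of the support of $P$. Atoms of $m_\pm$ at $1$ do not contribute to them. After integration over $\alpha$, the second term therefore contributes
\[
\int\Big((e^x-e^t)^+H_-(t)+e^{\min(x,t)}H_+(t)\Big)dt
\]
to $W(x,P)$. So $W$ is bounded as required, and
\begin{align*}
e^{-x}\partial_xW(x,P)&=c_-\E(x-Y)^+-c_+\E(Y-x)^++\int_{-\infty}^xH_-+\int_x^\infty H_+\\
&=\int_{-\infty}^xG_-(F(t))\,dt-\int_x^\infty\big(c_+-G_+(F(t))\big)dt=-D(x,q).
\end{align*}
This has the sign of $x-\nu(P)$.
\end{proof}

\begin{rem}
For $n$ equally likely outcomes, the minimum in \eqref{eq:kusuoka} is attained at a multiple of $1/n$, so $\nu$ is piecewise linear in the outcomes. Theorem \ref{thm:main} thus rules out every law-invariant coherent risk measure without this property. An example is the mean-semideviation $-\E Y+\|(\E Y-Y)^+\|_{L^2}$.
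\end{rem}

\subsection{Spectral risk measures}

The case $g_-=g_+$ answers the first question of the introduction.

\begin{cor}\label{cor:spectral}
Every spectral risk measure is elicitable on $\mathcal P_I$ with one spot check.
\end{cor}

If the mixing measure $m$ is concentrated on $(0,1)$, we can draw $\alpha$ from $m$. The score becomes
\[
s(x,\alpha,v,y)=e^x\Big(x-1-v+\frac{(v-y)^+}{\alpha}\Big)+e^y,
\]
and $W(x,P)=e^x(x-1-\nu(P))+\E_Pe^Y$. For fixed $\alpha$, this is a score of \citet{Fissler2016} for VaR and ES. The timing is essential: a forecaster who knew $\alpha$ in advance would report minus ES at that level.

\subsection{An unbounded number of spot checks}

\begin{prop}\label{prop:unbounded}
Let $-\nu$ be a law-invariant coherent risk measure. If some scheme elicits $\nu$ on $\mathcal P_I$, then \eqref{eq:nomass} holds. If $I$ is bounded, the converse is also true, and the expected number of spot checks can be made arbitrarily close to one.
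\end{prop}

\begin{proof}
After an affine change of units, $I\supset[-2,2]$. Suppose that $m(\{0\})=c>0$ for some $m\in\mathcal M$. Then $\nu(-\one_{(0,\eta]})\le-c$ for all $\eta\in(0,1)$. With $\eta_n=2^{-n-1}$, there are thus $y_n\in[-1,0)$ such that $P_n=(1-\eta_n)\delta_0+\eta_n\delta_{y_n}$ has $\nu(P_n)=-c$. For each $u$, the quantiles of $P_n$ at the levels $A(-c,u)$ are eventually zero. Fatou's lemma and \eqref{eq:strict} give
\[
W(-c,\delta_0)\le\liminf_nW(-c,P_n)\le\limsup_nV(0,P_n).
\]
We have $P_n\le2P^*$ for $P^*=\frac12\delta_0+\sum_{n\ge1}\eta_n\delta_{y_n}$. So the integrand of $V(0,P_n)$ is at most twice that of $V(0,P^*)<\infty$. By the reverse Fatou lemma, the right-hand side is at most $W(0,\delta_0)$. This contradicts \eqref{eq:strict}.

Now let $I=(y_-,y_+)$ be bounded and assume \eqref{eq:nomass}. Draw an integer $n\ge2$ from any distribution with full support, and ask for the levels $j/n$, $0<j<n$. Let $\nu_-(v)$ and $\nu_+(v)$ be the values of $\nu$ at the empirical distributions of $(y_-,v)$ and $(v,y_+)$. Use the score
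\[
\frac1n\sum_{j}(\one\{v_j\ge y\}-j/n)(v_j-y)+(\nu_-(v)-x)^++(x-\nu_+(v))^+.
\]
The expectation of the sum over $j$ is coercive in $v$, and its minimizers are given by $q(j/n)\le v_j\le q(j/n+)$. They satisfy $\nu_-(v)\le\nu(P)\le\nu_+(v)$, which proves (i). The two empirical quantile functions differ by $(y_+-y_-)/n$ in $L^1$. As $\G$ is uniformly integrable, $\nu_+(v)-\nu_-(v)\to0$ uniformly over these minimizers as $n\to\infty$. For $x\ne\nu(P)$ and large $n$, the last two terms therefore have a positive sum at every minimizer, and the minimal expected score is strictly larger than for $x=\nu(P)$. For the other $n$ it is no smaller. This proves (ii).
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Assume (a). We may suppose that $I\supset[-2,2]$. By Proposition \ref{prop:unbounded}, condition \eqref{eq:nomass} holds. The function $c(p)=\nu(\one_{(p,1)})=\min_{g\in\G}\int_p^1g$ decreases continuously from $1$ to $0$. Let $\beta\in(0,1]$ be its first zero. Until the last step we fix $p\in(0,\beta)$. Every $g\in\G$ is at most $1/p$ on $(p,1)$, and hence
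\begin{equation}\label{eq:positive}
g\ge c(p)\ \text{ on }(0,p],\qquad g>0\ \text{ on }\big(0,p+p\,c(p)\big).
\end{equation}
Define the sets of quantile functions
\[
Q=\{q\mid\|q\|<1,\ q(p)<0<q(p+)\},\qquad Z=\{q\in Q\mid\nu(q)=0\}.
\]
Topological terms for quantile functions refer to the supremum norm. We use the following vocabulary.

\begin{itemize}
\item A \emph{partition} is a set $0=t_0<\dots<t_n=1$ that contains $p$ and has mesh below $p\,c(p)/2$. By \eqref{eq:positive}, every $g\in\G$ is positive on at least two of its blocks on each side of $p$.
\item A \emph{staircase} has constant values $z_1<\dots<z_n$ on the blocks of a partition. We identify it with $z\in\R^n$. Finitely many bounded quantile functions can be approximated by staircases on a common partition.
\item A quantile function $q$ is \emph{steep} if $q(t)-\varepsilon t$ is increasing for some $\varepsilon>0$.
\item A \emph{box} is an open convex subset of $Q$ that is closed under pointwise minima.
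\end{itemize}

Two observations will be used repeatedly. First, if $B\subset Q$ is open and $\ip g\cdot$ vanishes on $B\cap Z$ for some $g\in\G$, then $\nu=\ip g\cdot$ near each point of $B\cap Z$. To see this, consider $q-\nu(q)$. Such a local identity determines $g$, as one sees by adding small multiples of $\one_{(t,1)}$.

Second, if $B$ is a box, any $q_0,q_1\in B\cap Z$ are joined by a path in $B\cap Z$. Indeed, $\underline q=\min(q_0,q_1)-\theta$ lies in $B$ for small $\theta>0$, and $\nu(\underline q)<0$, whereas $\nu\ge0$ on the segment $[q_0,q_1]$. On the segment from $\underline q$ to a point of $[q_0,q_1]$, the function $\nu$ is strictly increasing. Its unique zero depends continuously on that point. If $q_0$ and $q_1$ are steep, or are staircases on one partition, so are all points of this path.

\subsubsection*{Additive equations}

The first lemma contains the main use of coherence. It is in the spirit of the results of \citet{Debreu1982} on additive quasiconvex functions.

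\begin{lem}\label{lem:flat}
Let $B$ be a box. Suppose that near each staircase $z\in B\cap Z$ there is a smooth function $h(z')=\sum_ih_i(z_i')$ on $\R^n$ that vanishes on $Z$ and has $\nabla h(z)\ne0$. Then $\ip g\cdot$ vanishes on $B\cap Z$ for some $g\in\G$.
\end{lem}

\begin{proof}
Fix a partition, let $Z'$ be the set of its staircases in $B\cap Z$, and let $z\in Z'$. Near $z$, the set $Z'$ is the image of an open subset of $\{\sum_iz_i'=\sum_iz_i\}$ under the continuous injection $z'\mapsto z'-\nu(z')$. By invariance of domain, it coincides near $z$ with the smooth hypersurface $\{h=0\}$.

Take $g\in\G(z)$, and let $\gamma_i$ be its integral over the $i$th block. The linear function $\ip g\cdot$ is non-negative on $Z'$ and zero at $z$. After multiplying $h$ by a constant, we therefore have $h_i'(z_i)=\gamma_i$, and
\begin{equation}\label{eq:second}
\sum_ih_i''(z_i)\xi_i^2\le0\quad\text{whenever}\quad\sum_i\gamma_i\xi_i=0.
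\end{equation}
By positive homogeneity of $\nu$, the function $\sum_iz_i'h_i'(z_i')$ also vanishes on $Z'$ near $z$. Its gradient at $z$ is thus a multiple of $\gamma$, so $h_i''(z_i)=\lambda\gamma_i/z_i$ for some $\lambda$. Apply \eqref{eq:second} to a vector $\xi\ne0$ supported on two blocks to the left of $p$, and then to one supported on the first two blocks to the right of $p$. This gives $\lambda\ge0$ and $\lambda\le0$.

Hence the second fundamental form of $Z'$ vanishes everywhere. As $Z'$ is connected, it lies in its tangent hyperplane $\{\ip g\cdot=0\}$. By approximation and compactness of $\G$, any finitely many of the sets $\G(q)$, $q\in B\cap Z$, have a common element. By compactness again, all of them do.
\end{proof}

\subsubsection*{The score for one set of levels}

Fix $x\in(-1,1)$ and $u$. Write $A=A(x,u)=\{\alpha_1<\dots<\alpha_l\}$, with $\alpha_0=0$ and $\alpha_{l+1}=1$. Put $\sigma(v,y)=s(x,u,v+x,y+x)$. If $\|q\|<1$ and $\nu(q)=0$, then
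\begin{equation}\label{eq:gap}
q(\alpha_i)\le v_i\le q(\alpha_i+)\text{ for all }i\quad\Longrightarrow\quad v\text{ minimizes }\int_0^1\sigma(\cdot,q(t))\,dt.
\end{equation}
For the proof, let $q_\eta$ equal $v_i$ on $(\alpha_i-\eta,\alpha_i]$ and $q$ elsewhere. Apply Definition \ref{def:elicit}(i) to $x+q_\eta-\nu(q_\eta)$, and let $\eta\downarrow0$.

For $v\in\R^l$, consider the box
\[
\Gamma(v)=\{q\in Q\mid q(\alpha_i)<v_i<q(\alpha_i+)\text{ for all }i\}.
\]
Call $v$ \emph{admissible} if $\Gamma(v)\cap Z\ne\emptyset$. For $v'$ near an admissible $v$, the box $B=\Gamma(v)\cap\Gamma(v')$ still meets $Z$. By \eqref{eq:gap}, the function $\ell=\sigma(v',\cdot)-\sigma(v,\cdot)$ satisfies
\begin{equation}\label{eq:relation}
\int_0^1\ell(q(t))\,dt=0,\qquad q\in B\cap Z.
\end{equation}
Put $C_j=(\max(v_j,v_j'),\min(v_{j+1},v_{j+1}'))$ for $0\le j\le l$, where $v_0=v_0'=-1$ and $v_{l+1}=v_{l+1}'=1$. An admissible $v$ is \emph{regular} if, for all $v'$ near $v$, the function $\ell$ is constant on each $C_j$. Otherwise it is \emph{singular}.

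\begin{lem}\label{lem:singular}
If $v$ is singular, there is a step function $g\in\G$, with jumps only in $A\cup\{p\}$, such that $\ip g\cdot$ vanishes on $\Gamma(v)\cap Z$.
\end{lem}

\begin{proof}
Take $v'$ near $v$ such that $\ell$ is not constant on some $C_j$, and let $z\in B\cap Z$ be a staircase. We claim that $\ell$ is not constant near $z_1$. Suppose that it is, and choose $z_i\in C_j$ and any $y\in C_j$. Move a small probability $\eta$ from $z_i$ to $y$. By \eqref{eq:positive}, we can restore $\nu=0$ by moving the atom at $z_1$ slightly. Statement \eqref{eq:gap} applies to the new distribution with both $v$ and $v'$. Comparison with \eqref{eq:relation} gives $\eta(\ell(y)-\ell(z_i))=0$. So $\ell$ is constant on $C_j$, a contradiction.

There is thus a smooth function $\chi$, supported arbitrarily close to $1$, such that $\bar\ell(y)=\int\ell(ay)\chi(a)\,da$ has $\bar\ell{}'(z_1)\ne0$. The function $\bar\ell$ is smooth for $y\neq0$. By \eqref{eq:relation} and homogeneity, $h(q)=\int_0^1\bar\ell(q(t))\,dt$ vanishes on $Z$ near $z$. Lemma \ref{lem:flat} now gives $g\in\G$ with $\ip g\cdot=0$ on $B\cap Z$.

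Split one block of $z$ in two, and regard $h$ as a function on $\R^{n+1}$. Near $z$, it vanishes on the half of the hyperplane $\{\ip g\cdot=0\}$ that consists of increasing vectors. Its gradient at $z$ is therefore a non-zero normal of this hyperplane. Since $z$ has the same value on both parts of the block, $g$ has the same average on them. So $g$ is constant on each block of $z$. A partition point outside $A\cup\{p\}$ can be moved slightly, after which a small shift returns the staircase to $B\cap Z$. Hence $g$ jumps only in $A\cup\{p\}$.

Finally, let $v'\to v$ and take a limit point of the functions $g$. Each element of $\Gamma(v)$ eventually lies in $\Gamma(v')$.
\end{proof}

For an open convex set $N\subset Q$, let
\[
O_N=\{q(A)\mid q\in N,\ q(\alpha_1)<\dots<q(\alpha_l)\}.
\]
This set is convex. It is also open, since $q$ can be composed with increasing homeomorphisms close to the identity.

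\begin{lem}\label{lem:regular}
Suppose that every $v\in O_N$ is admissible and regular. Then there are continuous functions $f_0,\dots,f_l$ and a constant $K$ such that
\begin{equation}\label{eq:additive}
\int_0^1\sigma(q(A),q(t))\,dt=K+\sum_{j=0}^l\int_{\alpha_j}^{\alpha_{j+1}}f_j(q(t))\,dt,\qquad q\in N.
\end{equation}
For $1\le j\le l$, the function $f_j-f_{j-1}$ is increasing on $\{v_j\mid v\in O_N\}$.
\end{lem}

\begin{proof}
On the open set $\{(v,y)\mid v\in O_N,\ v_j<y<v_{j+1}\}$, regularity says that $\sigma$ is locally a function of $y$ plus a function of $v$. The set is convex, so these local decompositions combine to one:
\[
\sigma(v,y)=f_j(y)+e_j(v).
\]
Here $f_j$ is continuous on the projection of the set to the $y$-axis. By openness of $O_N$ and continuity, the identity extends to $y=v_j$ if $j\ge1$ and to $y=v_{j+1}$ if $j<l$. By \eqref{eq:relation}, the sum $\sum_j(\alpha_{j+1}-\alpha_j)e_j(v)$ is locally constant on $O_N$, and hence equal to a constant $K$. This proves \eqref{eq:additive} when $q(A)\in O_N$.

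For general $q\in N$, consider $q(t)+\theta(t-t^*)$ with small $\theta>0$. The choice $t^*\in(\alpha_j,\alpha_{j+1})$ shows that the values of $q$ on this interval lie in a compact subset of the domain of $f_j$. Letting $\theta\downarrow0$ gives \eqref{eq:additive}.

Put $\phi=f_j-f_{j-1}$. Continuity of $\sigma$ at $y=v_j$ gives $e_{j-1}(v)-e_j(v)=\phi(v_j)$. Take $v\in O_N$ and $q\in\Gamma(v)\cap Z$. Lower $q$ to $v_j$ on a short interval $(\alpha_j,\alpha_j+\eta]$, and restore $\nu=0$ by adding a small constant outside this interval. By \eqref{eq:gap}, the answer $v$ is optimal for the resulting distribution. Raising $v_j$ slightly, to $v_j'$, changes the expected score by $\eta(\phi(v_j')-\phi(v_j))$, so this quantity is non-negative. As $\phi$ is continuous, it is increasing.
\end{proof}

We did not assume that the score is differentiable. Instead we use the equivariance of $\nu$ to smooth it. Let $\kappa$ be a smooth probability density on $\R^2$ with support close to $(1,0)$, and put
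\[
\Wb(x,q)=\iint W(ax+b,aq+b)\,\kappa(a,b)\,da\,db,\qquad\|q\|<1.
\]
By \eqref{eq:strict}, $\nu(q)$ is the unique minimizer of $\Wb(\cdot,q)$.

\begin{lem}\label{lem:smooth}
Suppose that Lemma \ref{lem:regular} applies to $N$ for almost all $(x,u)\in(-1,1)\times U$. Let $x_0$ and the staircase $z$ satisfy $a(z-x_0)\in N$ and $|ax_0+b|<1$ on the support of $\kappa$. Then $\Wb(x,z')=\sum_i\bar w_i(x,z_i')$ near $(x_0,z)$, with smooth functions $\bar w_i$.
\end{lem}

\begin{proof}
Near $(ax_0+b,az+b)$, formula \eqref{eq:additive} gives $W(x,z')=\sum_iw_i(x,z_i')$ for almost all $x$. The $w_i$ can be formed from the values of $W$ with all but one coordinate of $z'$ fixed, so they are bounded and measurable. By a partition of unity, we may suppose that one such decomposition serves for the whole support of $\kappa$. For $y\ne x$, a change of variables gives
\begin{multline*}
\iint w_i(ax+b,ay+b)\,\kappa(a,b)\,da\,db\\
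=\iint w_i(\xi,\zeta)\,\kappa\Big(\frac{\zeta-\xi}{y-x},\,\xi-x\frac{\zeta-\xi}{y-x}\Big)\frac{d\xi\,d\zeta}{|y-x|},
\end{multline*}
which is smooth in $(x,y)$. It remains to note that $z_i\ne x_0$.
\end{proof}

\subsubsection*{Countably many normals}

For a strictly increasing $v\in(-1,1)^l$, let $T_vq$ be obtained by truncating $q$ on each $(\alpha_j,\alpha_{j+1}]$ to the range $[v_j+\theta,v_{j+1}-\theta]$. Here $\theta>0$ is chosen as small as needed. Then $T_vq\in\Gamma(v)$, provided that $T_vq\in Q$. The next lemma uses the bound $k$.

\begin{lem}\label{lem:admissible}
Let $q\in Z$ be steep and let $r>0$. There is $\delta>0$ with the following property. If $|A|\le k$, and $v$ is strictly increasing with $|v_i-q(\alpha_i)|<\delta$ for all $i$, then $\Gamma(v)\cap Z$ contains a function within distance $r$ of $q$.
\end{lem}

\begin{proof}
Choose $\varepsilon\in(0,r]$ such that $q(t)-\varepsilon t$ is increasing. For small $\delta\le r$ we have $\|T_vq-q\|<\delta$ and $T_vq\in\Gamma(v)$. There is an open interval $J\subset(0,p)$ of length $p/(k+1)$ that misses $A$. If $\delta<\varepsilon|J|/4$, then $T_vq=q$ on the middle half of $J$. On this half, add a tent function whose slopes are at most $\varepsilon$ in absolute value. The result stays in $\Gamma(v)$. By \eqref{eq:positive}, we can change $\nu$ in this way by at least $c(p)\varepsilon|J|^2/16$ in either direction. It suffices to take $\delta$ below this number.
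\end{proof}

Call $g\in\G$ a \emph{step normal} if it is a step function with finitely many jumps and $\nu=\ip g\cdot$ near some point of $Z$. Let $\mathcal C$ be the set of levels $\alpha$ for which $\{(x,u)\in(-1,1)\times U\mid\alpha\in A(x,u)\}$ has positive measure. These are the atoms of a finite measure, so $\mathcal C$ is countable.

\begin{lem}\label{lem:countable}
The jumps of a step normal lie in $\mathcal C\cup\{p\}$. There are only countably many step normals.
\end{lem}

\begin{proof}
Let $\nu=\ip g\cdot$ within distance $2r$ of $q^*\in Z$. After a small perturbation and a reduction of $r$, we may assume that $q^*$ is steep and that this ball lies in $Q$. Suppose that $g$ jumps at $\alpha\notin\mathcal C\cup\{p\}$.

\emph{Step 1: the score is additive.} Take $\delta\le r$ from Lemma \ref{lem:admissible}, and consider the open convex set
\[
N=\{\lambda q\mid0<\lambda\le1,\ \|q-q^*\|<\delta\}.
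\]
By that lemma and homogeneity, each $v\in O_N$ is admissible, and $\nu=\ip g\cdot$ near some point of $\Gamma(v)\cap Z$. If $v$ is singular, the function in Lemma \ref{lem:singular} must therefore be $g$, which forces $\alpha\in A$. So Lemma \ref{lem:regular} applies to $N$ whenever $\alpha\notin A(x,u)$, that is, for almost all $(x,u)$.

\emph{Step 2: the derivative in $x$.} Choose a staircase $z\in N\cap Z$ whose partition contains $\alpha$ and has $t_1<\alpha$. The numbers $z(\alpha)$ and $z(\alpha+)$ have the same sign. Let $\lambda_0$ be half the ratio of the smaller to the larger of their absolute values, and let $L=\{\lambda z\mid\lambda_0\le\lambda\le1\}$. This is a compact subset of $N$. Choose $\kappa$ such that Lemma \ref{lem:smooth} applies for all small $x_0$ and all staircases in a fixed neighborhood $N'\subset N$ of $L$.

On the partition of $z$, the function $\partial_x\Wb(x,\cdot)$ vanishes on the hyperplane $\{\ip g\cdot=x\}$ near $L$. On this hyperplane, its partial derivatives are $-\mu\gamma_i$ for some factor $\mu$, where $\gamma_i$ are the block integrals of $g$. The $i$th derivative depends only on $(x,z_i')$, and at least three $\gamma_i$ are positive. So $\mu$ depends only on $x$, and we obtain a form of the principle of \citet{Osband1985}:
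\begin{equation}\label{eq:osband}
\partial_x\Wb(x,q)=\mu(x)\big(x-\ip gq\big)
\end{equation}
for small $x$ and all staircases $q$ on this partition near $L$. Since minimizers are unique, $\mu$ does not vanish identically on any interval $(0,x_1)$.

Now choose $\lambda_\pm\in[\lambda_0,1]$ and $y,y'$ with
\[
\lambda_-z(\alpha)<y<y'<\lambda_+z(\alpha+),
\]
where the four numbers are very close together. Let $q^-_y$ be $\lambda_-z$, raised to $y$ on $(\alpha-\eta,\alpha]$. Let $q^+_y$ be $\lambda_+z$, lowered to $y$ on $(\alpha,\alpha+\eta]$. Define $q^\pm_{y'}$ likewise. For all $\eta$ up to some $\eta_0$, these four functions are staircases in $N'$.

They also satisfy \eqref{eq:osband}, for all small $x$ and $\eta$. Indeed, let $q$ be one of them, let $q^0=\lambda_\pm z$ be the function from which it was built, and let $e=\one_{(0,t_1]}$. By \eqref{eq:additive},
\[
\Wb(x,q+\xi e)-\Wb(x,q)=\Wb(x,q^0+\xi e)-\Wb(x,q^0)
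\]
for small $\xi$. Differentiate in $x$, and then put $\xi=(x-\ip gq)/\gamma_1$. This is small because $\ip gq=O(\eta)$. The derivative of the first term vanishes, and that of the right-hand side is $-\mu(x)\xi\gamma_1$, as required.

\emph{Step 3: the contradiction.} Put
\[
\Delta_\eta(x)=\frac1\eta\Big(\Wb(x,q^+_{y'})-\Wb(x,q^+_y)-\Wb(x,q^-_{y'})+\Wb(x,q^-_y)\Big).
\]
By \eqref{eq:osband}, $\Delta_\eta'(x)=\mu(x)(y'-y)(g(\alpha-)-g(\alpha+))$. So there is a small $x_1$ such that $\Delta_\eta(x_1)-\Delta_\eta(0)$ is the same non-zero number for all small $\eta$.

On the other hand, $\Delta_\eta(x)$ is an integral over $(a,b,u)$. Apply Lemma \ref{lem:regular} at $(ax+b,u)$. The integrand is the average over $(\alpha,\alpha+\eta]$, minus the average over $(\alpha-\eta,\alpha]$, of
\[
d(t)=f_j(a(y'-x))-f_j(a(y-x)),\qquad\alpha_j<t\le\alpha_{j+1}.
\]
By the last assertion of that lemma, $d$ is increasing on $(\alpha-\eta_0,\alpha+\eta_0)$. For almost all $(a,b,u)$ it is constant near $\alpha$, because $\alpha\notin A(ax+b,u)$. So the integrand decreases to zero as $\eta\downarrow0$. It is integrable for $\eta=\eta_0$, since $s\ge0$ and $W$ is locally bounded. Hence $\Delta_\eta(x)\to0$ for each small $x$. This contradiction proves the first assertion.

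\emph{Step 4: counting.} The function $g$ is now constant on the blocks of one of the countably many partitions with points in $\mathcal C\cup\mathbb Q\cup\{p\}$. Let $\bar q$ be the blockwise average of $q$. Chebyshev's integral inequality gives $\ip{g'}{\bar q}\ge\ip{g'}q$ for all $g'\in\G$, with equality for $g'=g$. So $\nu(q)=\ip gq$ implies $\nu(\bar q)=\ip g{\bar q}$. Applying this to $q^*$ plus a small staircase shows that $\nu=\ip g\cdot$ on a non-empty open subset of $\R^n$. For a given partition, the open sets belonging to different $g$ are disjoint, so there are countably many.
\end{proof}

\begin{lem}\label{lem:dichotomy}
Let $q\in Z$ be steep. Then $\G(q)$ has a single element $g$. Either $\nu=\ip g\cdot$ near $q$, or $g$ is a step normal.
\end{lem}

\begin{proof}
Let $N$ be a ball around $q$. If it is small, then all $v\in O_N$ are admissible, for all $(x,u)$, by Lemma \ref{lem:admissible}.

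\emph{Case 1: for some such ball, all these $v$ are regular.} Let $z\in N\cap Z$ be a staircase. For suitable $\kappa$, Lemma \ref{lem:smooth} gives $\partial_x\Wb(x,z')=\sum_id_i(x,z_i')$ near $(0,z)$, with smooth $d_i$. This sum vanishes when $x=\nu(z')$. If every $\partial_yd_i(x,y)$ vanished near $(0,z_i)$, the sum would depend only on $x$. It would then be zero, as one sees at $z'=z+x$, and the minimizer of $\Wb(\cdot,z)$ would not be unique. So there are $i$ and $(x,a)$ arbitrarily close to $(0,1)$ with $\partial_yd_i(x,x+az_i)\ne0$. The function $h(z')=(\partial_x\Wb)(x,x+az')$ is as required in Lemma \ref{lem:flat}.

Hence $\nu=\ip g\cdot$ near $q$ for some $g\in\G$. As $q$ is steep, $q\pm\psi$ are quantile functions for all $\psi$ with small Lipschitz norm. So any $g'\in\G(q)$ satisfies $\ip{g'-g}{\pm\psi}\ge0$, and $g'=g$.

\emph{Case 2: there are level sets $A^n$ and singular vectors $v^n$ with $\max_i|v^n_i-q(\alpha^n_i)|\to0$.} Let $g_n$ be given by Lemma \ref{lem:singular}. Along a subsequence, $g_n\to g$ in $L^1$, and the at most $k$ points of $A^n$ converge. Let $A^*$ consist of their limits and of $0$, $p$ and $1$. Then $g$ is a step function with jumps in $A^*$. Consider the open set
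\begin{align*}
B=\{q'\in Q\mid{}&q'(\alpha-)<q(\alpha-)\text{ for }\alpha\in A^*\setminus\{0\},\\
&q'(\alpha+)>q(\alpha+)\text{ for }\alpha\in A^*\setminus\{1\}\}.
\end{align*}
Let $q'\in B\cap Z$. For small $|\xi|$ and large $n$, the function $T_{v^n}(q'+\xi)$ has the signs required in $Q$, so it lies in $\Gamma(v^n)$. By the strict inequalities in the definition of $B$, it eventually equals $q'+\xi$ at each $t\notin A^*$. Its value under $\nu$ therefore tends to $\xi$. By the intermediate value theorem, there are $\xi_n\to0$ with $q_n=T_{v^n}(q'+\xi_n)\in Z$. From $\ip{g_n}{q_n}=0$ we get $\ip g{q'}=0$. So $\ip g\cdot$ vanishes on $B\cap Z$.

Let $\zeta$ decrease linearly from $1$ to $-1$ between any two consecutive points of $A^*$, and be left-continuous. Then $\max_{g'\in\G}|\ip{g'}\zeta|<1$. Let $\psi$ have small Lipschitz norm, vanish on $A^*$, and satisfy $\nu(q+\psi)=0$. For small $\theta>0$ we have $|\nu(q+\psi+\theta\zeta)|<\theta$, and therefore
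\[
q+\psi+\theta\zeta-\nu(q+\psi+\theta\zeta)\in B\cap Z.
\]
Letting $\theta\downarrow0$ gives $\ip g{q+\psi}=0$. The choice $\psi=0$ shows that $g\in\G(q)$, and that $B\cap Z\ne\emptyset$, so $g$ is a step normal.

For uniqueness, let $\psi$ be any Lipschitz function that vanishes on $A^*$. Fix a non-zero tent function $\tau\ge0$ supported in $(0,p)\setminus A^*$. By \eqref{eq:positive}, for small $|\theta|$ there is $\xi=O(\theta)$ with $\nu(q+\theta\psi+\xi\tau)=0$. By the previous paragraph, $\xi=-\theta\ip g\psi/\ip g\tau$. Any $g'\in\G(q)$ satisfies $\ip{g'}{\theta\psi+\xi\tau}\ge0$ for both signs of $\theta$. Thus $\ip{g'}\psi/\ip{g'}\tau=\ip g\psi/\ip g\tau$ for all such $\psi$. So the densities $g'$ and $g$ are proportional, and hence equal.
\end{proof}

\subsubsection*{Conclusion}

Join two steep elements of $Z$ by a path of steep elements of $Z$. The unique element of $\G(q)$ varies continuously in $L^1$ along the path, because $\G$ is compact. It is locally constant on the open set of parameters at which the first alternative of Lemma \ref{lem:dichotomy} holds. Elsewhere it is a step normal. By Lemma \ref{lem:countable} it takes only countably many values, so it is constant.

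Steep functions are dense in $Z$. So there is $g_p\in\G$ with $\ip{g_p}\cdot=0$ on $Z$. This extends to all bounded quantile functions in the form
\begin{equation}\label{eq:gp}
\nu(q)=0\ \text{ and }\ q(p)\le0\le q(p+)\quad\Longrightarrow\quad\ip{g_p}q=0.
\end{equation}
Indeed, $q_\theta=q+\theta\one_{(p,1)}$ satisfies $0<\nu(q_\theta)<\theta$ for $\theta>0$. A positive multiple of $q_\theta-\nu(q_\theta)$ thus lies in $Z$, and we can let $\theta\downarrow0$.

We now let $p$ vary. Let $0<a\le p<p'<\beta$ and $p'\le b<1$. As $c(p')>0$, there is $\theta>0$ such that $\nu$ vanishes at $-\one_{(0,a]}+\theta(\one_{(p',1)}+\one_{(b,1)})$. We can apply \eqref{eq:gp} at both $p$ and $p'$. So the ratio
\[
\int_0^ag\,\Big/\,\Big(\int_{p'}^1g+\int_b^1g\Big)
\]
is the same for $g=g_p$ and $g=g_{p'}$. As $a$ and $b$ are arbitrary, $g_p$ is a positive multiple of $g_{p'}$ on $(0,p)\cup(p',1)$.

Rescale the functions $g_p$ so that any two of them agree near $0$. Then we can define $g_-$ on $(0,\beta)$ by $g_-=g_p$ on $(0,p)$, and $g_+$ on $(0,1)$ by $g_+=g_p$ on $(p,1)$. Both are decreasing, and $\int g_+>0$. Since $g_p$ is decreasing, $g_-(p-)\ge g_+(p+)$ for all $p<\beta$. So $g_-\ge g_+$ on $(0,\beta)$, for the left-continuous versions. Put $g_-=g_+$ on $[\beta,1)$. Then $g_-$ is still decreasing, and both functions are integrable.

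Finally, let $q$ be a bounded quantile function with $\nu(q)=0$, and let $p_0$ be the length of $\{q<0\}$. Some $g\in\G$ vanishes on $(\beta,1)$, so $p_0\ge\beta$ would give $\nu(q)<0$. If $0<p_0<\beta$, then \eqref{eq:gp} applies at $p=p_0$. If $p_0=0$, then $0=\nu(q)\ge q(p+)c(p)$ shows that $q$ vanishes on $(0,\beta)$, and \eqref{eq:gp} applies at any $p\in(0,\beta)$. In both cases $D(0,q)=0$. By translation, $D(\nu(q),q)=0$ for every bounded $q$. So $\nu$ is the rank-dependent expectile with weights $g_\pm$. \hfill$\qed$

\section{Discussion}\label{sec:disc}

Forecasts of any spectral risk measure can be compared at the cost of one VaR figure per period. The forecaster must be able to compute VaR at any level, but never has to submit a distribution. As with joint scores for VaR and ES, the ranking reflects the quality of both reports. Among forecasters who answer the spot checks correctly, the score of Proposition \ref{prop:score} prefers, in expectation, the closer of two risk forecasts on the same side of the truth.

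Expectiles and spectral risk measures have only the mean in common, and the result of \citet{Ziegel2016} forces a choice between them. Theorem \ref{thm:main} places both in one family, which is exactly what a bounded number of VaR reports can support. The family also contains intermediate choices. For instance, $g_-=\one_{(0,\alpha]}$ and $g_+=C\one_{(0,\alpha]}$ with $C\in(0,1]$ give an expectile of the tail.

Our schemes draw all levels at once. We do not know whether the class grows if later levels may depend on earlier answers. Nor does Proposition \ref{prop:unbounded} describe what an unbounded number of spot checks can achieve when $I=\R$. For applications, the most useful next step would be to choose the distribution of the level so as to maximize the power of comparative backtests.

\end{document}
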